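# The Price of Sparse Commitment in Random Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A player who may randomize over at most $k$ actions usually earns less than the value of the game, and her best commitment is NP-hard to find. Experiments on random zero-sum games suggest that the loss is small well before $k$ reaches the size of the equilibrium support, and that exact solvers struggle only at intermediate $k$. We explain both observations for $n\times n$ games with independent standard Gaussian payoffs. With high probability, simultaneously for all $k\le n/2-O(\sqrt{n\log n})$, the optimal $k$-sparse commitment loses
$$\Theta\Big(\big(1-\tfrac{2k}{n}\big)^3\sqrt{\tfrac{\log(n/k)}{k}}\Big).$$
Keeping the $k$ most likely equilibrium actions and solving again attains this loss up to a constant factor. Proving optimality is much harder. In the same range, branch and bound on the standard mixed integer program, with variable branching and no cuts, needs $\exp(\Omega(\min\{k,n/2-k\}))$ nodes, and this exponent is tight up to a logarithmic factor. For fixed $k/n\in(0,1/2)$, the formula for the loss and an exponential lower bound also hold for uniformly distributed payoffs.

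## 1 Introduction

Randomized strategies protect a player from being exploited, but each action in the support has a practical cost: a patrol must be rehearsed, or a site must be built. A practitioner therefore wants to know how much is lost by using only $k$ actions, which actions to keep, and how hard they are to find.

Afiouni, Černý, Ling, and Kroer (2025) study these questions under the name of *$k$-sparse commitments*. They show that optimal supports can behave erratically, and they compute them with a mixed integer linear program (MILP). On random zero-sum games they report three regularities. A fraction of the equilibrium support recovers almost all of the value. Unequal probabilities outperform uniform ones. The running time has a "hard zone" at intermediate $k$, which they compare with random SAT. In this paper, we prove asymptotic versions of all three.

Sparse strategies have mostly been studied in the worst case. For bounded $n\times n$ games, sampling loses $O(\sqrt{\log n/k})$ (Althöfer 1994; Lipton and Young 1994), and discrepancy theory improves this to $O(\sqrt{\log(2n/k)/k})$ (Reis and Rothvoss 2022). Finding the optimum is NP-hard (McCarthy et al. 2018). For random games, the unrestricted equilibrium is well understood. It uses about half of the actions (Berg and Engel 1998; Jonasson 2004), its value fluctuates on the scale $1/n$ (Cosson and Massoulié 2026), and Zhou (2026) gives a joint limit law for value and support size. The closest precedent for our formula is the nonrigorous replica theory of diluted perceptrons. The capacity formula of Bouten et al. (1990) also departs from its undiluted value at third order, and Kuhlmann, Garcés, and Eißfeller (1992) study cutting weak couplings and retraining. Aldous and Percus (2003) found a cubic exponent for near-optimal solutions of other random problems.

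To our knowledge, the order of the optimal sparse loss in random games was not previously known. The worst-case bounds remain of order $n^{-1/2}$ when $k$ is near $n/2$. We follow the loss down to about $n^{-2}$, far below the fluctuations of the value itself.

Our contributions are as follows. First, we determine the loss in square Gaussian games up to constant factors, for every $k$ outside a window of width $O(\sqrt{n\log n})$ around $n/2$. For $k=o(n)$ we obtain the exact constant. Second, we relate the cost of discarding actions to their *squared* equilibrium probabilities, and show that two linear programs attain the optimal loss up to a constant factor. Third, we prove an easy–hard–easy profile for branch and bound on the MILP. Finally, for fixed $k/n$, we extend the loss formula and the exponential lower bound to the payoff distribution used in the experiments.

## 2 Preliminaries

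Player 1 chooses a row of $A\in\mathbb R^{n\times n}$ and maximizes. A strategy $x$ in the simplex $\Delta^n$ guarantees $u(x)=\min_j(A^Tx)_j$. The value is $v=\max_x u(x)$, and the *loss* of $x$ is $v-u(x)$.

**Sparse commitments.** For $S\subseteq[n]$, let $v_S$ be the maximum of $u$ over strategies supported in $S$, and let $v_k=\max_{|S|\le k}v_S$. A strategy is *$k$-uniform* if its probabilities are multiples of $1/k$. The best such strategy guarantees $\bar v_k\le v_k$.

**Random games.** Except in Theorem 6, the entries of $A$ are independent standard Gaussians. Almost surely there is a unique equilibrium $(x^*,y^*)$, and its supports $I,J$ have a common size $s$. With $\|\cdot\|$ the Euclidean norm, put
$$p=\frac{x^*}{\|x^*\|},\qquad q=\frac{y^*}{\|y^*\|},\qquad w(S)=\sum_{i\notin S}p_i^2 .$$
A set $S\subseteq I$ is *chosen from $x^*$* if it is a function of $x^*$ and of random coins independent of the game.

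**Asymptotics.** "With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$. Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line. We fix a large absolute constant $C_0$ and call $k$ *admissible* if $1\le k\le n/2-C_0\sqrt{n\log n}$. Finally,
$$\delta_k=1-\frac{2k}{n},\qquad \Psi_k=\delta_k^3\sqrt{\frac{\log(n/k)}{k}} .$$

## 3 Structure of Sparse Commitments in Random Games and the Limits of Uniform Strategies

Our main result describes the trade-off between support size and payoff. All proofs are in the Appendix.

**Theorem 1 (cubic law).** *W.h.p., every admissible $k$ satisfies*
$$c\,\Psi_k\le v-v_k\le C\,\Psi_k,$$
*and $v_k=v$ for every $k\ge n/2+C_0\sqrt{n\log n}$. Moreover, if $k=o(n)$, then w.h.p.*
$$v-v_k=(1+o(1))\sqrt{2\log(n/k)/k}.$$

Giving up a small fraction $\delta$ of the equilibrium support thus costs only $\Theta(\delta^3/\sqrt n)$, and no choice of actions does better.

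The exponent comes from a property of the set function $S\mapsto v_S$. Afiouni et al. show that this function need not be submodular. In a random game it is nevertheless controlled by the additive quantity $w(S)$.

**Theorem 2 (cost of discarding actions).** *Let $w_0$ be a sufficiently large constant multiple of $(\log n/n)^{3/2}$.*

*(i) W.h.p., every nonempty $S\subseteq[n]$ with $w(S)\ge w_0$ satisfies $v-v_S\ge c\,w(S)/\sqrt n$.*

*(ii) If $S\subseteq I$ is chosen from $x^*$, then w.h.p. either $w(S)>c$ or $v-v_S\le C\max\{w(S),w_0\}/\sqrt n$.*

The $\delta n$ lightest equilibrium actions have $p_i$ of order $\delta/\sqrt n$, so their squares sum to order $\delta^3$. Part (i) holds for all sets at once. It therefore covers supports that are tailored to the payoffs, including those that use actions outside $I$.

The proof of (ii) shows how Player 1 compensates. She changes the remaining probabilities by relative amounts of order $\delta$. To gain the freedom to do so, she stops equalizing about $\delta n$ of the opponent's least likely actions. Each has equilibrium probability about $\delta/n$ and receives a surplus of about $\delta/\sqrt n$. The product of these three quantities is the loss.

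Uniform strategies cannot make such fine adjustments.

**Proposition 3.** *W.h.p., $v-\bar v_k\ge c/\sqrt n$ for all $k\le n$.*

For admissible $k\ge n/4$, the best $k$-uniform strategy therefore loses $\Omega(\delta_k^{-3})$ times as much as the best $k$-sparse one.

## 4 Finding Optimal $k$-sparse Commitments in Random Games

**(i) Pruning when a constant factor is acceptable.** Solve the game, let $S_k$ contain the $k$ most likely actions of $x^*$, and solve again with Player 1 restricted to $S_k$.

**Theorem 4.** *W.h.p., $v-v_{S_k}\le C\,(v-v_k)$ for every admissible $k$.*

**(ii) Branch and bound when optimality must be proved.** The basic method of Afiouni et al. solves
$$\max\ \lambda\quad\text{s.t.}\quad A^Tx\ge\lambda\mathbf 1,\quad x\in\Delta^n,\quad x\le z,\quad \mathbf 1^Tz\le k,\quad z\in\{0,1\}^n. \tag{B}$$
A *branch-and-bound tree* for (B) is a binary tree in which each internal node branches on a variable $z_i$. At every leaf, the linear relaxation must be infeasible or have value at most $v_k$. Let $T_k$ be the smallest number of leaves of such a tree. A lower bound on $T_k$ applies to every variable selection rule, node order and primal heuristic.

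**Theorem 5 (the hard zone).** *W.h.p., every admissible $k$ satisfies, with $d=\min\{k,\,n/2-k\}$,*
$$c\,d\le\log T_k\le C\,d\log(n/d)\qquad\text{and}\qquad \log T_k\ge k\log(n/k)-Ck .$$

For $k=\lfloor\kappa n\rfloor$, the tree is exponentially large at every fixed $\kappa\in(0,1/2)$, and its exponential rate tends to zero at both ends of that interval. For $k=o(n)$ it has $\binom nk^{1-o(1)}$ leaves, so small $k$ is easy only because there are few supports to try.

**Remark.** Theorem 5 concerns variable branching on (B). It makes no claim about cutting planes, other formulations or arbitrary algorithms.

### Extensions to non-Gaussian payoffs

**Theorem 6.** *Let the entries of $A$ be independent copies of $\varphi(Z)$, where $Z$ is standard Gaussian, $\varphi$ is a fixed Lipschitz function, and $\varphi(Z)$ has mean 0 and variance 1. Fix $\kappa\in(0,1/2)$ and let $k=\lfloor\kappa n\rfloor$. Then w.h.p. $c\Psi_k\le v-v_k\le C\Psi_k$, and $T_k\ge e^{c_\kappa n}$ for some $c_\kappa>0$.*

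After a shift and a rescaling, this includes payoffs uniform on any interval.

## 5 Comparison with Empirical Findings

Afiouni et al. use payoffs uniform on $[10,100]$ with $n\le80$. They place the hard zone between $0.2s$ and $0.8s$. In the Gaussian model $s\sim n/2$, and Theorem 5 shows that the zone eventually contains every fixed fraction of $s$ strictly between 0 and 1. Theorem 6 gives exponential growth for their distribution at every fixed $k/n\in(0,1/2)$.

They measure relative utility by $(v_k-v_1)/(v-v_1)$ and reach 90% at about $k=s/4$ when $n=80$. In the Gaussian model, Theorem 1 shows that this ratio tends to $1-1/\sqrt k$ for fixed $k$. The number of actions needed for 90% therefore stays bounded as the game grows. Our results are asymptotic and do not predict the numerical values at $n=80$.

## 6 Conclusion

In large square Gaussian games, the price of sparsity vanishes cubically as $k$ approaches $n/2$. Pruning the equilibrium attains this price up to a constant factor, while branch and bound needs exponentially many nodes at every fixed $k/n\in(0,1/2)$. It remains open to find the exact constant at fixed $k/n$, to describe the window around $n/2$, and to treat rectangular and general-sum games.

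## Appendix

### A.1 Gaussian Comparison

We first condition on the equilibrium and then apply a Gaussian comparison to the remaining randomness. Similar conditioning is used around critical points of spin glasses (Subag 2017) and after message passing (Celentano 2024).

Throughout, $n$ is large, $z_\pm=\max\{\pm z,0\}$ coordinatewise, and $G\in\mathbb R^{n\times n}$ and $g,h\in\mathbb R^n$ are independent standard Gaussians.

**Lemma 7 (Gordon 1985; Thrampoulidis, Oymak, and Hassibi 2015).** *For compact $X,Y\subset\mathbb R^n$ and continuous $\psi$, let*
$$\Phi=\max_{\xi\in X}\min_{\eta\in Y}\{\xi^TG\eta+\psi(\xi,\eta)\},\qquad \phi=\max_{\xi\in X}\min_{\eta\in Y}\{\|\eta\|g^T\xi+\|\xi\|h^T\eta+\psi(\xi,\eta)\}.$$
*Then $P(\Phi>\lambda)\le2P(\phi\ge\lambda)$ for all $\lambda$. If $X,Y$ are convex and $\psi$ is concave–convex, then also $P(\Phi<\lambda)\le2P(\phi\le\lambda)$.*

We use the second part in the following form. If $X$ is compact and convex and $\mathcal Z$ is closed and convex, then
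$$P\big(G^T\xi\notin\mathcal Z\ \ \forall\xi\in X\big)\le2P\big(\operatorname{dist}(\|\xi\|h,\mathcal Z)>g^T\xi\ \ \forall\xi\in X\big).\tag{1}$$
For bounded $\mathcal Z$, take $Y$ to be the unit ball and $\psi=\max_{z\in\mathcal Z}(-z^T\eta)$, and let $\lambda\uparrow0$. The general case follows by truncating $\mathcal Z$.

### A.2 The Game Conditioned on Its Equilibrium

Let $M=A-v\mathbf 1\mathbf 1^T$, $r=M^Tp$ and $t=-Mq$. The slack vectors $r$ and $t$ are nonnegative and vanish on $J$ and $I$ respectively. Let $\Pi_p,\Pi_q$ be the orthogonal projections onto $p^\perp,q^\perp$, and put $\alpha=\|p\|_1$, $\beta=\|q\|_1$.

For fixed $I,J,v$, define the *planted law* $Q$ as follows. The vectors $p$ and $q$ are uniform on the positive parts of the unit spheres of $\mathbb R^I$ and $\mathbb R^J$. The entries $r_j$ $(j\notin J)$ and $t_i$ $(i\notin I)$ are half-normal, that is, absolute values of standard Gaussians. All of these and $G$ are independent, and
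$$M=pr^T-tq^T+\Pi_p(G-v\mathbf 1\mathbf 1^T)\Pi_q.\tag{2}$$

**Lemma 8.** *There is an absolute constant $K$ such that the event*
$$\mathcal G=\big\{|v|\le\sqrt{\log n}/n,\ \ |s-n/2|\le K\sqrt{n\log n}\big\}$$
*holds w.h.p., and every event $\mathcal E$ satisfies $P(\mathcal E\cap\mathcal G)\le n^K\sup Q(\mathcal E)^{1/2}$. The supremum is over the $I,J,v$ allowed by $\mathcal G$, and $\mathcal E$ may involve independent coins.*

*Proof.* Fix $I,J$ and use the coordinates $(v,p,q,r,t,H)$, where $H=\Pi_pA\Pi_q$. The block $M_{IJ}$ has rank $s-1$, with null vectors $p$ and $q$. Let $W$ be the $(s-1)\times(s-1)$ matrix it induces between their orthogonal complements.

The hypersurface of singular $s\times s$ matrices has unit normal $pq^T$ and area element $\det(W)^2\,dW\,dp\,dq$. Indeed, in orthonormal bases beginning with $p$ and $q$, variations of $p$ and $q$ change the first row by $-dp^TW$ and the first column by $-W\,dq$. Adding $v\mathbf 1\mathbf 1^T$ contributes the factor $\langle\mathbf 1\mathbf 1^T,pq^T\rangle=\alpha\beta$. Given $v,p,q$, the other blocks undergo only rotations and shifts. Hence
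$$dA=\alpha\beta\det(W)^2\,dv\,dp\,dq\,dr\,dt\,dH.$$

We have $A^Tp=v\alpha\mathbf 1+r$, $Aq=v\beta\mathbf 1-t$ and $p^TAq=v\alpha\beta$. Since $\beta^2\le n$,
$$\begin{aligned}\|A\|_F^2&=\|H\|_F^2+\|A^Tp\|^2+\|Aq\|^2-(p^TAq)^2\\&\ge\|H\|_F^2+\|r\|^2+\|t\|^2+2v(\alpha\|r\|_1-\beta\|t\|_1).\end{aligned}$$
The unit sphere of $\mathbb R^s$ has area $\omega_s=2\pi^{s/2}/\Gamma(s/2)$, and the duplication formula gives
$$(2\pi)^{1/2-s}\omega_s^2\,(s-1)!=2\sqrt2\,\Gamma(\tfrac{s+1}2)/\Gamma(\tfrac s2)\le2\sqrt s.$$
The $2n$ sign restrictions on $p,q,r,t$ contribute $4^{-n}$. Thus, on the event that the supports are $I,J$, the law of $A$ is at most $2n^{3/2}4^{-n}\Lambda\,dQ\,dv$, where
$$\Lambda=\frac{\det(W)^2}{(s-1)!}\,\exp\big(v(\beta\|t\|_1-\alpha\|r\|_1)\big).$$

Suppose $|v|\le\sqrt{\log n}/n$. Under $Q$, given $p,q,r,t$, the matrix $W$ is standard Gaussian plus a rank-one matrix of norm at most $\sqrt{\log n}$. Rotate this perturbation into the last row. Writing the determinant as a product of distances between rows and the spans of their predecessors, and using $E\chi_i^4=i(i+2)$, gives $E\det(W)^4\le n^3((s-1)!)^2$.

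Next, $\alpha\|r\|_1$ and $\beta\|t\|_1$ are independent and identically distributed. By concentration on the sphere and in Gaussian space, $\alpha$ and $\|r\|_1$ have subgaussian fluctuations of scales $O(1)$ and $O(\sqrt n)$. Since $\alpha\le\sqrt n$ and $E\|r\|_1\le n$, their product has subgaussian fluctuations of scale $O(n)$. Therefore $E_Q\Lambda^2\le n^3e^{Cv^2n^2}\le n^C$.

The claimed inequality follows from Cauchy–Schwarz and $\sum_s\binom ns^24^{-n}\le1$. The value is symmetric about 0 and has standard deviation $O(1/n)$ (Cosson and Massoulié 2026), so the first condition in $\mathcal G$ holds w.h.p. The terms violating the second contribute at most $2n^{K-2K^2}=o(1)$ for $K\ge1$, by Hoeffding's inequality. ∎

Call an event *negligible* if its $Q$-probability is uniformly at most $n^{-2K-8}$. Its intersection with $\mathcal G$ then has probability at most $n^{-4}$, so we may discard $O(n)$ such events. From now on we work under $Q$ unless stated otherwise. We apply Lemma 7 conditionally on everything except $G$, and then average.

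Write $p=a/\|a\|$ and $q=b/\|b\|$, where $a\in\mathbb R^I$ and $b\in\mathbb R^J$ have independent half-normal entries. Outside a negligible event,
$$\tfrac12\sqrt n\le\|a\|,\|b\|\le\sqrt n,\qquad\|a\|_1,\|b\|_1\ge n/3,\qquad\|a\|_\infty,\|b\|_\infty\le\log n.\tag{3}$$

Let $\delta_*=C_*\sqrt{\log n/n}$. We will estimate sums of at most $n$ independent subexponential terms to accuracy $\Theta(\delta n)$, where $\delta_*\le\delta\le1$. By Bernstein's inequality, each estimate fails with probability $e^{-\Omega(\delta^2n)}$. This is negligible when $C_*$ is large, and we discard these events without further mention. We choose $C_*$ after the constants in Lemmas 9 and 10, and $C_0$ last.

Three such estimates recur.

**(F1)** For $\gamma=\Theta(\delta)$, we have $\sum_{i\in I}(1+g_i^2)\mathbf 1\{a_i\le2\gamma(1+|g_i|)\}=O(\gamma n)$, because the half-normal density is bounded. The same holds for $(t,g)$ off $I$, for $(b,h)$ on $J$, and for $(r,h)$ off $J$.

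**(F2)** If $I'\subseteq I$ omits at most $cn$ indices, the Gram matrix of $\mathbf 1_{I'}$ and $a_{I'}$ has least eigenvalue $\Omega(n)$. Indeed, $I'$ contains $\Omega(n)$ indices with $a_i\le1$ and $\Omega(n)$ with $2\le a_i\le3$. The same holds for $b$.

**(F3)** For $\delta_*n\le\ell\le s$, the $\ell$ smallest values of $p_i^2$, $i\in I$, sum to $\Theta((\ell/n)^3)$. For the lower bound, at most $\ell/2$ indices have $a_i\le c\ell/n$. For the upper bound, at least $\ell$ have $a_i\le C\ell/n$ if $\ell\le n/C$, and the sum is always at most 1.

### A.3 Proof of Theorem 2

Take $w_0=\delta_*^3$. The theorem follows by applying the next two lemmas at the scales $\delta=2^j\delta_*$.

**Lemma 9.** *Let $\delta_*\le\delta\le1$. Outside a negligible event, every strategy $x$ with $w(\operatorname{supp}x)\ge\delta^3$ or $\|\Pi_px\|\ge\delta\|x\|$ has loss at least $c\delta^3/\sqrt n$.*

*Proof.* Rescale such an $x$ to Euclidean norm 1 and write $x=\mu p+\xi$, with $\mu\ge0$ and $\xi\perp p$. These vectors $\xi$ are nonzero and form a compact set $X$. Let
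$$Y=\{\eta\in\mathbb R^J:\ \eta\perp q,\ \eta\perp\mathbf 1,\ q+\eta\ge0\}.$$
For $\eta\in Y$, equation (2) gives $x^TM(q+\eta)=\xi^TG\eta-t^T\xi$. Also $\|x\|_1\|q+\eta\|_1\le n$. By Lemma 7 with $\psi=-t^T\xi$, it suffices to prove $\phi\le-c\delta^3\sqrt n$.

Put $\gamma=c_1\delta$ and $\tau=c_2\delta$, where we choose first $c_1$ and then $c_2$ sufficiently small.

*The opponent's perturbation.* Let $J'=\{j\in J:b_j>2\tau(1+|h_j|)\}$. Let $\tilde h=h_{J'}-\lambda_0\mathbf 1_{J'}-\lambda_1b_{J'}$ be the component of $h_{J'}$ orthogonal to $\mathbf 1_{J'}$ and $b_{J'}$. The sums $\sum_{J'}h_j$ and $\sum_{J'}b_jh_j$ have mean zero by symmetry, so they are $O(\tau n)$. By (F1) and (F2),
$$\lambda_0,\lambda_1=O(\tau),\qquad\rho^2:=\|\tilde h\|^2=s+O(\tau n).$$
Hence $\tau|\tilde h_j|\le b_j$ for all $j$. The vector $\eta=-\tau\tilde h/\|b\|$ therefore lies in $Y$. It satisfies $\tau/2\le\|\eta\|\le2\tau$ and $h^T\eta=-\rho\|\eta\|$.

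Define $f_i=g_i$ on $I$ and $f_i=(g_i-t_i/(2\tau))_+$ off $I$. By (F1), $\|f\|^2=s+O(\tau n)$. Since $\xi\ge0$ off $I$, the objective in $\phi$ at this $\eta$ is at most $\|\eta\|(f^T\xi-\rho\|\xi\|)$. With $\sigma=\|\xi\|/\rho$,
$$f^T\xi-\rho\|\xi\|=\frac{\sigma^2(\|f\|^2-\rho^2)-\|\xi-\sigma f\|^2}{2\sigma}\le\frac{C\tau n\sigma^2-\|\xi-\sigma f\|^2}{2\sigma}.\tag{4}$$

*Player 1 cannot align with $f$.* Put $m=\mu/\|a\|$, so that $\xi_i-\sigma f_i=x_i-(ma_i+\sigma g_i)$ on $I$. We claim that every $\xi\in X$ satisfies
$$\|\xi-\sigma f\|^2\ge c\gamma n\max\{\sigma,\gamma m\}^2.\tag{5}$$

Suppose first that $\sigma\ge\gamma m$. There are $\Omega(\gamma n)$ indices with $a_i\le\gamma$ and $g_i\le-2$. Each has $ma_i+\sigma g_i\le-\sigma$ and $x_i\ge0$, which proves (5).

Suppose now that $\sigma<\gamma m$. Then $\|\xi\|<2\gamma\le\delta$, so $w(\operatorname{supp}x)\ge\delta^3$ and $\sum_{i\in I:x_i=0}a_i^2\ge\delta^3n/4$. By (F1), the indices with $a_i<2\gamma|g_i|$ contribute $O(\gamma^3n)\le\delta^3n/8$ to this sum. All others have $ma_i+\sigma g_i\ge ma_i/2$. Hence $\|\xi-\sigma f\|^2\ge m^2\delta^3n/32$, which again proves (5).

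For small $c_2$, (4) and (5) give $f^T\xi-\rho\|\xi\|\le-c\gamma n\max\{\sigma,\gamma m\}$. Since $\mu^2+\|\xi\|^2=1$, this maximum is at least $\gamma/\sqrt{2n}$. Thus $\phi\le-c\tau\gamma^2\sqrt n$, as required. ∎

**Lemma 10.** *There is an absolute $\delta_0>0$ with the following property. Let $\delta_*\le\delta\le\delta_0$, and let $S\subseteq I$ be chosen from $x^*$. Outside a negligible event, if $w(S)\le\delta^3$, then some strategy $x\le2x^*$ supported in $S$ has loss at most $C\delta^3/\sqrt n$.*

*Proof.* Let $D=I\setminus S$. Then $\|a_D\|^2\le\delta^3n$. Splitting $D$ according to whether $a_i\le\delta$ shows that $|D|=O(\delta n)$, and hence $\|a_D\|_1=O(\delta^2n)$. For a constant $C'$ chosen below, define
$$X=\{\xi\in\mathbb R^I:\ \xi\perp a,\ \xi\perp\mathbf 1,\ |\xi_i|\le a_i\ \forall i,\ \xi_D=-a_D\},$$
$$\mathcal Z=\{z\perp b:\ z\ge-\|a\|r-C'\delta^3\sqrt n\,\mathbf 1\}.$$
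If $\xi\in X$ and $G^T\xi\in\mathcal Z$, then (2) gives
$$M^T(a+\xi)=\|a\|r+G^T\xi\ge-C'\delta^3\sqrt n\,\mathbf 1 .$$
The strategy $(a+\xi)/\|a\|_1$ then has the required properties. By (1), it suffices to find $\xi\in X$ and $\zeta$ such that $\|\xi\|\zeta\in\mathcal Z$ and $\|h-\zeta\|\le g^T\xi/\|\xi\|$.

*Choice of $\xi$.* Let $I'=\{i\in S:a_i>2\delta(1+|g_i|)\}$. Set $\xi_i=\delta(g_i-\lambda_0-\lambda_1a_i)$ on $I'$, $\xi_i=-a_i$ on $D$, and $\xi_i=0$ elsewhere. Choose $\lambda_0,\lambda_1$ so that $\xi\perp\mathbf 1$ and $\xi\perp a$.

Given $a$ and $S$, the sums $\sum_{I'}g_i$ and $\sum_{I'}a_ig_i$ are centered and subgaussian of scale $O(\sqrt n)$, so they are $O(\delta n)$. The linear system for $\lambda_0,\lambda_1$ has the matrix in (F2) and right-hand side
$$\Big(\sum_{I'}g_i-\|a_D\|_1/\delta,\ \ \sum_{I'}a_ig_i-\|a_D\|^2/\delta\Big)=O(\delta n).$$
Thus $\lambda_0,\lambda_1=O(\delta)$. For small $\delta_0$ this gives $|\xi_i|\le a_i$, so $\xi\in X$.

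Since $D$ is independent of $g$, we have $\|g_D\|^2=O(\delta n)$, and therefore $|g_D^Ta_D|=O(\delta^2n)$. By (F1), $\|g_{I'}\|^2=s+O(\delta n)$. Expanding gives
$$g^T\xi=\delta\,(s+O(\delta n)),\qquad\|\xi\|^2=\delta^2(s+O(\delta n)).$$
Hence $\|\xi\|\le\delta\sqrt n$ and $g^T\xi/\|\xi\|\ge\sqrt{s-C_1\delta n}$ for an absolute constant $C_1$.

*Choice of $\zeta$.* Let $L$ be a large constant, and take $\delta_0$ small in terms of $L$. Put $J_0=\{j\in J:b_j\le L\delta,\ h_j\ge1\}$, so that $|J_0|=\Theta(L\delta n)$. Put $\nu=\|b_{J_0}\|_1/\|b\|_1=O(L^2\delta^2)$, and define
$$\zeta_j=\mathbf 1\{j\in J_0\}-\nu\quad(j\in J),\qquad\zeta_j=\max\{h_j,-r_j/(2\delta)\}\quad(j\notin J).$$
Then $\zeta\perp b$. By (3) and $\|\xi\|\le\delta\sqrt n$, we have $\|\xi\|\zeta\in\mathcal Z$ for some $C'=O(L^2)$.

On $J_0$ we have $(h_j-1)^2\le h_j^2-1$. Using (F1) off $J$,
$$\|h-\zeta\|^2\le\|h_J\|^2-|J_0|+2\nu\Big|\sum_Jh_j\Big|+\nu^2n+O(\delta n)\le s+C_2\delta n-cL\delta n,$$
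where $C_2$ does not depend on $L$. For large $L$, this is at most $s-C_1\delta n$. ∎

### A.4 Proof of Theorems 1 and 4

We need two estimates for $k$ far from $n/2$.

**Lemma 11.** *Let $S\subseteq I$ be chosen from $x^*$, with $|S|=k\le n/2$. Outside a negligible event, $v-v_S\le C\sqrt{\log(n/k)/k}$. If $k\ge\log^2n$ and $\varepsilon\in(0,\frac12]$ is fixed, then moreover some strategy on $S$ with all probabilities at most $3/k$ has loss at most*
$$\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{\theta+2}{\sqrt k},\qquad\text{where }\theta^2=2\log(n/k)+4\log(50/\varepsilon).$$

*Proof.* Let $x\ge0$ be supported in $S$, and let $\xi=\Pi_px$. By (3), $\|\Pi_q\mathbf 1\|_\infty\le3\log n$, so (2) gives
$$M^Tx\ge\Pi_qG^T\xi-o(1)\|x\|\mathbf 1.\tag{6}$$
If $k<\log^2n$, take $x=\mathbf 1_S$. The coordinates of $\Pi_qG^T\xi$ are centered Gaussians of variance at most $k$. Outside a negligible event they all exceed $-C\sqrt{k\log n}$, which suffices.

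Otherwise, let $X$ be the image of $[1-\varepsilon,1+\varepsilon]^S$ under $\Pi_p$, and let
$$\mathcal Z=\{z\perp q:\ z\ge-(1+\varepsilon)(\theta+1)\sqrt k\,\mathbf 1\}.$$
Take $x_i=1+\varepsilon\operatorname{sign}(g_i)$ on $S$, and put $h'=(h+\theta\mathbf 1)_-$. Then $E\|h'\|^2\le ne^{-\theta^2/2}=(\varepsilon/50)^2k$. By Gaussian concentration, except with probability $O(e^{-c\varepsilon^2k})$,
$$g^Tx\ge0.7\varepsilon k,\qquad|g^Tp|,\ |h^Tq|,\ \|h'\|\le\varepsilon\sqrt k/25.$$
It follows that $g^T\xi\ge\varepsilon k/2$, while $\|\xi\|\le(1+\varepsilon)\sqrt k$.

Let $\nu=q^T(h+h')/\beta$ and $\zeta=h+h'-\nu\mathbf 1$. Since $\beta\ge\sqrt n/3$, we have $|\nu|\sqrt n\le6\varepsilon\sqrt k/25$. Hence $\|\xi\|\zeta\in\mathcal Z$ and $\|\xi\|\,\|h-\zeta\|\le0.42\,\varepsilon k<g^T\xi$. Now (1) and (6) give the second bound. Taking $\varepsilon=\frac12$ gives the first. ∎

**Lemma 12.** *For each $\varepsilon\in(0,1)$ there is $\kappa_0>0$ such that, w.h.p. under the original law, $v_k\le-(1-\varepsilon)\sqrt{2\log(n/k)/k}$ for all $k\le\kappa_0n$.*

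*Proof.* Put $\theta=(1-\varepsilon)\sqrt{2\log(n/k)}$. Apply Lemma 7 to $A$ itself, with $X$ the nonnegative $k$-sparse unit vectors, $Y$ the nonnegative unit vectors, and $\psi=\theta\|\eta\|_1$. If $N\ge1$ coordinates have $h_j\le-\theta-1$, then
$$\phi\le\max_{|S|=k}\|g_S\|-\sqrt N.$$
By a union bound, the maximum is at most $3\sqrt{k\log(en/k)}$ except with probability $(k/en)^k$. For small $\kappa_0$, we have $EN\ge k(n/k)^\varepsilon\ge100k\log(en/k)$, and $N\ge EN/2$ except with probability $e^{-EN/8}$. These probabilities sum to $o(1)$ over $k$.

Thus w.h.p. $\Phi\le0$ for all $k\le\kappa_0n$. Every $x\in X$ then has $\min_j(A^Tx)_j\le-\theta$. Dividing by $\|x\|_1\le\sqrt k$ proves the lemma. ∎

We now prove the theorems. On $\mathcal G$, admissible $k$ satisfy $\delta_kn/4\le s-k\le\delta_kn$. Also $s\le n/2+C_0\sqrt{n\log n}$, and $v_k=v$ whenever $k\ge s$.

*Lower bound.* A set of size $k$ misses at least $s-k$ actions of $I$, so (F3) gives $w(S)\ge c\delta_k^3$. By Theorem 2(i), $v-v_k\ge c\delta_k^3/\sqrt n$. This is the required bound when $k\ge\kappa_0n$. For smaller $k$, use Lemma 12 with $\varepsilon=\frac12$ and $|v|\le\sqrt{\log n}/n$.

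*Upper bound.* By (F3), $w(S_k)\le C\delta_k^3$. Lemma 10 gives $v-v_{S_k}\le C\Psi_k$ when $\delta_k$ is below a small absolute constant, and Lemma 11 gives it otherwise. Together with the lower bound, this proves the first claim of Theorem 1 and Theorem 4.

*The constant for $k=o(n)$.* Lemma 12 gives the lower bound on the loss. Lemma 11 matches it for $k\ge\log^2n$. For smaller $k$, play uniformly on the first $k$ rows. Under the original law, the $n$ resulting payoffs are independent $N(0,1/k)$, so w.h.p. their minimum is $-(1+o(1))\sqrt{2\log n/k}$. ∎

### A.5 Proof of Proposition 3

Rescale a $k$-uniform strategy, $k\le n$, to a unit vector $x=\mu p+\xi$ with $\xi\perp p$. Suppose $\|\xi\|\le1/20$. Then $\mu\ge0.99$ and $\|x\|_1\ge\mu\alpha-\sqrt n/20\ge\sqrt n/4$. Every nonzero $x_i$ is therefore at least $1/(4\sqrt n)$.

There are $\Omega(n)$ indices with $1/32\le a_i\le1/16$. For these, $0.03\le\sqrt n\,\mu p_i\le1/8$, so $|\xi_i|\ge0.03/\sqrt n$. Hence $\|\xi\|\ge c$ in every case, and Lemma 9 applies with constant $\delta$. ∎

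### A.6 Proof of Theorem 5

At a node, let $F_0$ and $F_1$ be the sets of variables fixed to 0 and 1.

*Lower bounds.* If $|F_1|<k$ and $S\cap F_0=\emptyset$, the relaxation has value at least $v_S$. Indeed, take an optimal $x$ on $S$, and set $z=1$ on $F_1$ and $z=x$ elsewhere.

Fix the game and any tree. Draw a random set $S$, and follow the branches $z_i=\mathbf 1\{i\in S\}$. If $v_S>v_k$, the leaf reached must have $|F_1|\ge k$. Consequently,
$$T_k\ge\frac{P(v_S>v_k\mid A)}{\max_{|F|=k}P(F\subseteq S\mid A)}.\tag{7}$$
We use two distributions for $S$. In both, Lemma 8 and Markov's inequality show that w.h.p., for all $k$, the negligible event in the relevant lemma has conditional probability at most $1/4$ given $A$.

First, let $L$ be a large constant, let $k\le n/(3L)$, and let $S$ be a uniformly random subset of $I$ of size $Lk$. Lemma 11 and Theorem 1 give
$$v-v_S\le C\sqrt{\log(n/k)/(Lk)}<v-v_k.$$
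By (7), $T_k\ge\frac12(n/(3Lk))^k$. This proves $\log T_k\ge k\log(n/k)-Ck$, which is trivial for larger $k$. It also proves $\log T_k\ge cd$ when $k/n$ is below a small constant.

Second, let $R$ contain the $\min\{s,2(s-k)\}$ lightest actions of $I$. Obtain $S$ from $I$ by deleting each action of $R$ independently with a small constant probability $\varepsilon$. By (F3) and Markov's inequality, $w(S)\le C\varepsilon\delta_k^3$ with conditional probability at least $3/4$. For small $\varepsilon$, Lemma 10 and Theorem 1 then make the numerator of (7) at least $1/2$. Every $k$-subset of $I$ has at least $\min\{k,s-k\}\ge d/2$ elements in $R$. Hence $T_k\ge\frac12e^{\varepsilon d/2}$, which covers the remaining $k$.

*Upper bound.* Branch in a fixed order, beginning with the actions in $I$. Stop when $|F_1|=k$ or all variables are fixed. This is a valid tree with at most $(en/k)^k$ leaves, which suffices unless $\delta_k$ is below a small constant.

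In that case, also stop when $|F_0\cap I|=\ell:=\lceil L\delta_kn\rceil$, for a large constant $L$. By (F3), Theorem 2(i) and Theorem 1, the relaxation there has value at most $v-cL^3\delta_k^3/\sqrt n\le v_k$.

A leaf is determined by the set $(F_0\cap I)\cup(F_1\setminus I)$. If $F_1\setminus I$ is nonempty, then all of $I$ has been fixed, so $|F_1\setminus I|\le k-s+|F_0\cap I|\le\ell$. There are therefore at most $\sum_{i\le2\ell}\binom ni=\exp(O(d\log(n/d)))$ leaves. ∎

### A.7 Proof of Theorem 6

We no longer use the planted law. Constants in probability estimates may now depend on $\varphi$ and $\kappa$. We use two standard facts about subgaussian entries. W.h.p. the operator norm of $A$ is $O(\sqrt n)$. Also, a combination of independent entries with a unit coefficient vector exceeds some $c'>0$ with probability at least $c'$, because it is centered with variance 1 and bounded fourth moment.

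**Step 1: Lindeberg replacement.** Let $\chi(z)=z_-^4/(1+z_-^3)$. Its first three derivatives are bounded, it is strictly increasing in $z_-$, and
$$\chi(z)\le z_-\le\varepsilon+2\varepsilon^{-3}\chi(z)\qquad(0<\varepsilon\le1).\tag{8}$$
Let $X$ be a compact set on which $\|x\|=O(1)$ and $\|x\|_\infty\le n^{-2/5}$. For fixed $\zeta\in\mathbb R^n$, define
$$F(A)=\min_{x\in X}\frac1n\sum_j\chi\big((A^Tx)_j+\zeta_j\big).$$
We claim that
$$|EF(A)-EF(G)|=O(n^{-1/15}\log n),\qquad P(|F-EF|>\varepsilon)\le2e^{-\Omega(\varepsilon^2n)},\tag{9}$$
where the second bound holds for both matrices.

The second bound holds because $F$ is an $O(n^{-1/2})$-Lipschitz function of the underlying Gaussians. For the first, we follow the method of Chatterjee (2006). Replace $X$ by a $1/n$-net of size $e^{O(n\log n)}$, which changes $EF$ by $O(1/n)$. Then replace the minimum by
$$-\frac1{Bn}\log\sum_x\exp\Big(-B\sum_j\chi\big((A^Tx)_j+\zeta_j\big)\Big),$$
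at a cost of $O(\log n/B)$. The third derivative of this function in any entry is $O(B^2n^{-11/5})$. Exchanging the $n^2$ entries one at a time therefore changes its mean by $O(B^2n^{-1/5})$. Take $B=n^{1/15}$.

**Step 2: transferring good strategies.** For a large constant $L$, call a strategy *flat* if $\|x\|\le L/\sqrt n$ and $\|x\|_\infty\le L\log n/n$. Fix $\lambda,\eta>0$ and a deterministic family $\mathcal S$ of sets, and let $R$ be the first $\lceil\eta n\rceil$ rows. Suppose that w.h.p. the Gaussian game has a flat strategy, supported in a member of $\mathcal S$, that guarantees $-\lambda/\sqrt n$. We claim that w.h.p., in the game $A$,
$$v_{S\cup R}\ge-(\lambda+\eta)/\sqrt n\quad\text{for some }S\in\mathcal S.\tag{10}$$

Let $X$ consist of the vectors $\sqrt n\,x$, for flat $x$ supported in members of $\mathcal S$, and let $\zeta=\lambda\mathbf 1$. Since $F(G)=0$ w.h.p., (9) gives $F(A)\le n^{-1/16}$ w.h.p. Let $\bar x$ be a minimizer and $\nu=(A^T\bar x+\zeta)_-$. By (8) with $\varepsilon=n^{-1/64}$, we have $\|\nu\|_1\le3n^{63/64}$.

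Let $x^{(j)}$ minimize the same sum with its $j$th term omitted. It is independent of column $j$, and comparing it with $\bar x$ gives $\nu_j\le|(A^Tx^{(j)})_j|$. Thus w.h.p. $\|\nu\|_\infty\le\log n$, and so $\|\nu\|\le n^{0.495}$.

We repair these violations with a vector $x'\ge0$ on $R$ such that $\|x'\|\le\eta$ and $A^Tx'\ge\nu-\eta\mathbf 1$. By the minimax theorem, $x'$ exists if every unit vector $y\ge0$ satisfies
$$\eta\,\|((Ay)_R)_+\|\ge\nu^Ty-\eta\|y\|_1 .$$
Only vectors with $\|y\|_1\le n^{0.495}/\eta$ need checking. Each is within $o(1)$ of an $n^{0.995}$-sparse vector, so they admit an $o(1)$-net of size $e^{o(n)}$. At each net point the left side is $\Omega(\sqrt n)$ except with probability $e^{-\Omega(n)}$. The operator norm bound extends this to all such $y$, while the right side is $o(\sqrt n)$. Normalizing $\bar x+x'$, whose mass is at least $\sqrt n$, proves (10).

We apply (10) three times. In the Gaussian game, $x^*$ is flat by (3), and so are the strategies from Lemmas 10 and 11 when the support size is $\Theta(n)$.

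- Using $x^*$ gives $v\ge-o(n^{-1/2})$. The same argument for $-A^T$ gives $|v|=o(n^{-1/2})$.
- Taking $\mathcal S$ to be all sets of size $k-|R|$, with $\eta$ small in terms of $\kappa$, gives $v-v_k\le C\Psi_k$.
- Let $S_0$ omit $\lceil\eta n\rceil$ uniformly random rows. In the Gaussian game, $w(S_0)$ has conditional mean $\eta+o(1)$ and variance $o(1)$. Lemma 10 applies to $S_0\cap I$, and by symmetry to each fixed choice of $S_0$. Thus (10) gives $v_{S_0\cup R}\ge-C\eta/\sqrt n$ w.h.p.

**Step 3: no sparse strategy does better.** Define $\tau$ by $P(Z\ge\tau)=\kappa$, and put $\gamma^2=E[Z^2\mathbf 1\{Z\ge\tau\}]$. Then
$$\gamma^2\le\tfrac12-c(1-2\kappa)^3\qquad\text{and}\qquad\gamma^2\le C\kappa\log(1/\kappa).$$
For $\theta\ge0$, we have $E(Z+\theta)_-^2\ge\max\{\frac12-\theta,\ P(Z\le-\theta-1)\}$. Hence, for a small absolute $c$, the choice $\theta=c(1-2\kappa)^3\sqrt{\log(1/\kappa)}$ satisfies $E(Z+\theta)_-^2>\gamma^2$.

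Split a nonnegative $k$-sparse unit vector as $x=x'+x''$, where $x''$ holds the coordinates exceeding $n^{-2/5}$. Their index set $U$ has size at most $n^{4/5}$. Round the coordinates of $x''$ down to multiples of $1/n$, and shrink $x'$ so that its norm $\omega$ is rounded down in the same way. This moves $x$ by $o(1)$ and leaves $e^{o(n)}$ possible triples $(U,x'',\omega)$, each with $\frac12\le\omega^2+\|x''\|^2\le1$.

Fix a triple. Let $X$ be the set of nonnegative $k$-sparse vectors that vanish on $U$, have norm $\omega$, and have entries at most $n^{-2/5}$. Let $\zeta=A^Tx''+\theta\omega\mathbf 1$, which depends only on the rows in $U$. Put $m^2=E(\omega Z+\zeta_1)_-^2$, with $Z$ independent of $A$.

Jensen's inequality gives $m^2\ge\omega^2E(Z+\theta)_-^2$. When $\omega$ is small, $m$ is also bounded away from zero, by the second standard fact applied to $-x''$. Thus $m\ge\omega\gamma+c_3$ for some $c_3>0$ independent of the triple.

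Apply Lemma 7 with $\psi(x',y)=\zeta^Ty$ and
$$Y=\{y\ge0:\ \|y\|=1,\ \|y\|_\infty\le L/\sqrt n\},$$
where $L$ is a large constant. Choose $y$ proportional to $(\omega h+\zeta)_-$, truncated at a large constant. Except with probability $e^{-\Omega(n)}$, we have $y\in Y$ and
$$(\omega h+\zeta)^Ty\le-(m-c_3/4)\sqrt n,\qquad\max_{x'\in X}g^Tx'\le(\omega\gamma+c_3/4)\sqrt n.$$
The second bound follows from Bernstein's inequality and $(g^Tx')_+^2\le\omega^2\big(k\tau^2+\sum_i((g_i)_+^2-\tau^2)_+\big)$.

Therefore, except with probability $e^{-\Omega(n)}$, every $x'\in X$ has $\|(G^Tx'+\zeta)_-\|_1\ge c_3n/(3L)$. By (8), $F(G)=\Omega(1)$. Applying (9) conditionally on the rows in $U$ gives $F(A)=\Omega(1)$ except with probability $e^{-\Omega(n)}$.

Take a union bound over the triples, and undo the rounding using the operator norm bound. W.h.p., every $x$ has a column with
$$(A^Tx)_j\le-\theta\|x'\|-\Omega(1)\le-\theta\|x\|_1/\sqrt k,$$
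because $\|x\|_1\le\sqrt k\,\|x'\|+n^{2/5}$. Hence $v_k\le-\theta/\sqrt k$. Since $|v|=o(n^{-1/2})$, we obtain $v-v_k\ge c\Psi_k$.

Finally, for $\eta$ small in terms of $\kappa$, the random set $S=S_0\cup R$ of Step 2 satisfies $v_S>v_k$ w.h.p. Any $k$-set lies in $S$ with probability at most $(1-\eta)^{k-|R|}$. Inequality (7) gives $T_k\ge e^{c_\kappa n}$. ∎
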